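\documentclass[11pt,letterpaper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title[Sharp Rates for Segal-Bargmann Neural Operators]{Sharp Sup-Norm Rates for Segal-Bargmann Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

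\begin{abstract}
We determine how accurately, in the sup-norm, the solution of a partial differential equation can be computed from $L$ nonadaptive noisy values of the Segal-Bargmann transform of its right-hand side. For inputs of Hermite-Sobolev smoothness $s>\frac n2$ on $\R^n$ and possibly nonlinear solution operators of order $-m$, we find the minimax rate for all $s$ and $m$, including the logarithmic factors. With noise of level $\sigma>0$, the rate $L^{-1/2}$ holds if and only if $s+m>n$. In that case the minimax error is $(\kappa+o(1))\sigma L^{-1/2}$, where $\kappa$ is the Lipschitz constant of the solution operator in the direction of a single Gaussian. With exact data the rate in this range is strictly faster. The upper bounds are attained by an explicit linear encoder followed by a ReLU network. This sharpens the main estimate of Xu, Castrill\'on-Cand\'as, Kon and Bai and identifies the range in which the rate they announce is attainable. For $-\Delta u+u+u^3=f$ that range is $s>\max\{\frac n2,n-2\}$, and we compute $\kappa$ in every dimension.
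\end{abstract}
\maketitle

\section{Introduction}
Let $\calL$ be a differential operator on $\R^n$, possibly nonlinear, and let $G=\calL^{-1}$ send $f$ to the solution of $\calL u=f$. Xu, Castrill\'on-Cand\'as, Kon and Bai \cite{XCKB} proposed to learn $G$ in the Bargmann-Fock space. Their method first converts the observations of $f$ into approximate values
\begin{equation}\label{eq:data}
y_l=F(Z_l)+\eta_l,\qquad l=1,\dots,L,
\end{equation}
of the Segal-Bargmann transform $F=\calB_a f$ at points $Z_l\in\C^n$ chosen by the user. Their \textit{Assumption B} says that the errors $\eta_l$ are centered and uncorrelated, with variances at most $\sigma^2$. We study the following problem.
\medskip

\textbf{Question}: Suppose that $f$ lies in the ball of radius $R$ of the Hermite-Sobolev space $\calH_a^s$, where $s>\frac n2$. How small can $\E\|\hat u-u\|_\infty$ be made by choosing the points $Z_l$ and a rule that computes $\hat u$ from \eqref{eq:data}? Does a neural operator attain this error?
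\medskip

The best earlier result that we know is the main theorem of \cite{XCKB}, Theorem 5.5. It uses the $M$ Hermite modes below a given degree. For fixed $a$ and $\frac n2<s_0<s$, its right-hand side is at least of order
\begin{equation}\label{eq:old}
M^{11/12}L^{-1/2}+M^{-\theta},\qquad \theta=\frac{s-s_0}{2n}.
\end{equation}
The rate $O(L^{-1/2})$ is announced there for all $s>\frac n2$. However, \eqref{eq:old} does not tend to zero when $M$ is fixed. The best choice of $M$ gives the exponent $\theta/(2\theta+\frac{11}6)$, which is smaller than both $\theta$ and $\frac12$. No lower bound is given in \cite{XCKB}.

We say that $G$ has order $-m$, where $m\ge0$, if $\|Gf-Gg\|_\infty$ is comparable to $\|(1-\Delta)^{-m/2}(f-g)\|_\infty$ on the ball. We write $\kappa$ for the Lipschitz constant of $G$ in the direction of the Gaussian $h_0=\calB_a^{-1}1$. For linear $G$ it equals $\|Gh_0\|_\infty$. Our results are the following.

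(a) If $G$ has order $-m$, then by Theorem \ref{thm:main} the minimax error has the exact order $\sigma L^{-1/2}+Rr_L$, where
\begin{equation}\label{eq:rate}
r_L=\begin{cases}
(\log L/L)^{\frac{s+m}n-\frac12}, & s+m<n,\\
L^{-\frac12}\log L, & s+m=n,\\
L^{-\frac{s+m}{2n}}(\log L)^{\frac12}, & s+m>n,\ m<s,\\
L^{-\frac sn}(\log L)^{\frac sn+\frac12}, & m=s,\\
L^{-\frac sn}, & m>s.
\end{cases}
\end{equation}
Thus $O(L^{-1/2})$ is attainable uniformly on the ball if and only if $s+m>n$. The lower bound covers every random grid chosen in advance and every reconstruction rule.

(b) If $s+m>n$ and $\sigma>0$, the minimax error is
\[
(\kappa+o(1))\,\frac{\sigma}{\sqrt L},
\]
and a neural operator attains it. The factor depending on $M$ in \eqref{eq:old} disappears. To first order, recovering the whole solution costs no more than estimating the single number $F(0)$.

(c) The proof in \cite{XCKB} uses a linear $G$ that is bounded on $L^2$ and on $\calH_a^s$. Under these hypotheses alone, Corollary \ref{cor:linear} improves the exponent from $\theta/(2\theta+\frac{11}6)$ to $\min\{\theta,\frac12\}$. It also gives the exact constant in (b) when $s>\frac{3n}2$.

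(d) The equations $-\Delta u+u=f$ and $-\Delta u+u+u^3=f$, both considered in \cite{XCKB}, have solution operators of order $-2$. For them $\kappa\le1$ in every dimension if $a\le\frac\pi2$. The rate $L^{-1/2}$ holds for all $s>\frac n2$ when $n\le4$. When $n=5$, no method attains it for $\frac52<s\le3$.
\medskip

The plan of the article is the following. In \S2 we discuss earlier work and the origin of our tools. In \S3 we recall the Segal-Bargmann transform and prove the estimates that we need for its lattice expansion. In \S4 we define the minimax problem and describe the algorithm. The encoder is analyzed in \S5.1 and the neural operator in \S5.2. The lower bounds and the main theorem are in \S5.3. In \S6 we treat the two equations in (d). A lattice count is left to the Appendix.

\section{Related Work in Sampling and Operator Learning}

\subsection{Sampling in the Bargmann-Fock space}
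The sup-norm bounds of \cite{XCKB} use the Christoffel sampling of Cohen and Migliorati \cite{CM}. A frame expansion is used in \cite[Theorem 5.3]{XCKB} to state an $L^2$-bound of order $L^{-s/(2n)}+L^{-1/2}$. We also start from a frame expansion, supplied by \cite{Lyu,SW,Janssen}. Near the origin we use the trapezoidal rule for Cauchy's integral, whose exponential convergence is classical \cite{TW}.

\subsection{Recovery from noisy kernel or Hermite data}
Wang, Gao and Yang \cite{WGY} find the leading term of the minimax error, in a Hilbert norm, for recovery from inner products with radial Gaussian kernels on a fixed geometric grid. Solodky and Volynets \cite{SV} find minimax orders in the sup-norm on $\R$ from perturbed Hermite coefficients. In both papers the noise is deterministic and the measurements are not randomized.

\subsection{Monte Carlo approximation in the sup-norm}
Math\'e \cite{Mathe} and Heinrich \cite{Heinrich} showed that randomization can improve uniform approximation of Sobolev functions; see also Kunsch \cite{Kunsch}. Those methods use arbitrary linear functionals, such as Gaussian ones. Our upper bound follows the same principle of estimating a random sum in $L^\infty$, but it may use only values of $F$. Elliptic equations with point values of $f$ as data were studied by Heinrich \cite{HeinrichPDE}.

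\subsection{Lower bounds for nonadaptive measurements}
Hiding a spike in Gaussian noise is an established way to prove lower bounds; see Price and Woodruff \cite{PW} and the related work \cite{KNW,KW}. Bounding the Christoffel function of a space of exponential sums through translation invariance is also known \cite{BE,EMM}. The additional ingredient here is the identity of Lemma \ref{lem:christoffel}. It allows us to localize the Gaussian noise around the spike, and it controls all locations and frequency scales by one density of mass at most $2L$, however the points $Z_l$ cluster.

\subsection{Operator learning}
Minimax theory for operator learning usually counts training pairs \cite{BFN,HWZ}. As in \cite{XCKB}, we count the complex samples of a new input and leave the size of the network unrestricted. Our network is a finite version of McShane's Lipschitz extension \cite{McShane}.

\section{The Segal-Bargmann Transform}
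We fix $a>0$ and use the normalization of \cite{XCKB}; see \cite[Chapter 1]{Folland} for background. We write $z=q+ip$ with $q,p\in\R^n$, and $\jp z=(1+|z|^2)^{1/2}$. The Lebesgue measure on $\C^n$ is $\mu$. The space of continuous functions on $\R^n$ vanishing at infinity is $C_0$. Constants $c,C>0$ depend only on $n$, $a$ and the smoothness exponents, and $C_\delta$ may also depend on $\delta$.

\begin{definition}
The Segal-Bargmann transform of $f\in L^2(\R^n)$ is
\[
\calB_af(z)=\int_{\R^n}A_a(z,x)f(x)\,dx,\qquad A_a(z,x)=\Big(\frac{2a}\pi\Big)^{\frac n4}e^{-\frac a2z\cdot z-a|x|^2+2az\cdot x}.
\]
We put $Vf(z)=e^{-a|z|^2/2}\calB_af(z)$.
\end{definition}

The map $\calB_a$ is unitary onto the space of entire functions in $L^2(\mu_a)$, where $d\mu_a=(a/\pi)^ne^{-a|z|^2}d\mu$. It sends the orthonormal Hermite functions $h_\beta$ to $e_\beta(z)=(a^{|\beta|}/\beta!)^{1/2}z^\beta$. In particular $h_0(x)=(2a/\pi)^{n/4}e^{-a|x|^2}$ and $\calB_ah_0=1$. A direct computation gives
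\[
Vf(z)=\langle f,\phi_z\rangle,\qquad \phi_z(x)=e^{iaq\cdot p-2iap\cdot x}h_0(x-q),\qquad |V\phi_z(z')|=e^{-a|z-z'|^2/2}.
\]

\begin{definition}
For $\nu\ge0$, the Hermite-Sobolev space $\calH^\nu=\calH^\nu_a$ has the norm given by
\[
\|f\|_{\calH^\nu}^2=\sum_\beta(1+4a|\beta|+2an)^\nu|\langle f,h_\beta\rangle|^2.
\]
For $m\ge0$ let $J_m=(1-\Delta)^{-m/2}$. The space $X_m$ consists of the tempered distributions $g$ with $J_mg\in C_0$, and $\|g\|_{X_m}=\|J_mg\|_\infty$.
\end{definition}

For $m>0$ we have
\begin{equation}\label{eq:bessel}
J_m=\frac1{\Gamma(m/2)}\int_0^\infty t^{\frac m2-1}e^{-t}e^{t\Delta}\,dt,
\end{equation}
so $J_m$ is a positive contraction on $L^\infty$. Together with the Sobolev embedding, this gives $\calH^\nu\subset C_0\subset X_m$ continuously for $\nu>\frac n2$. The embedding $\calH^s\subset\calH^\nu$ is compact for $\nu<s$.

Let $\Lambda=a^{-1/2}(\Z^n+i\Z^n)$. We use the following known expansion.

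\begin{proposition}[\cite{Lyu,SW,Janssen}]\label{prop:frame}
There is a Schwartz function $\psi$ such that, with $\psi_z(x)=e^{iaq\cdot p-2iap\cdot x}\psi(x-q)$, every $f\in L^2(\R^n)$ satisfies
\begin{equation}\label{eq:frame}
f=\sum_{z\in\Lambda}Vf(z)\psi_z=\sum_{z\in\Lambda}\calB_af(z)\Psi_z,\qquad \Psi_z:=e^{-a|z|^2/2}\psi_z,
\end{equation}
with unconditional convergence in $L^2$.
\end{proposition}

Indeed, for $n=1$ the family $\{\phi_z\}_{z\in\Lambda}$ is, up to unimodular factors, a Gaussian Gabor system whose time and frequency steps have product $1/\pi<1$. Such a system is a frame, and its canonical dual window is a Schwartz function; see also \cite[\S7.5, \S13.5]{Grochenig}. Tensor products give the case $n>1$.

\begin{lemma}\label{lem:atoms}
Let $\nu,m\ge0$. Then
\begin{equation}\label{eq:coef}
\sum_{z\in\Lambda}\jp z^{2\nu}|Vf(z)|^2\le C\|f\|_{\calH^\nu}^2,\qquad \Big\|\sum_{z\in\Lambda}c_z\psi_z\Big\|_{\calH^\nu}^2\le C\sum_{z\in\Lambda}\jp z^{2\nu}|c_z|^2.
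\end{equation}
In particular \eqref{eq:frame} converges unconditionally in $\calH^\nu$ when $f\in\calH^\nu$. Moreover,
\begin{equation}\label{eq:atom}
|J_m\psi_z(x)|+\jp p^{-1}|\nabla J_m\psi_z(x)|\le C\jp p^{-m}\jp{x-q}^{-2n}.
\end{equation}
\end{lemma}

\begin{proof}
The monomials are orthogonal for radial weights. Under the probability measure $|e_\beta|^2d\mu_a$, the variable $a|z|^2$ has the Gamma distribution with shape $n+|\beta|$. Its moment of order $\nu$ is comparable to $(1+|\beta|)^\nu$. Hence
\begin{equation}\label{eq:equiv}
\|f\|_{\calH^\nu}^2\asymp\int_{\C^n}\jp z^{2\nu}|Vf(z)|^2d\mu(z).
\end{equation}
By unitarity, $Vf(z)=(a/\pi)^n\int Vf\,\overline{V\phi_z}\,d\mu$. Also $|V\psi_z(z')|=|V\psi(z'-z)|$, and $V\psi$ decreases faster than every power because $\psi$ is a Schwartz function. With $j=2\nu+2n+1$, the Cauchy-Schwarz inequality therefore gives
\[
|Vf(z)|^2\le C\int\frac{|Vf(z')|^2}{\jp{z-z'}^{j}}\,d\mu(z'),\qquad \Big|\sum_zc_zV\psi_z(z')\Big|^2\le C\sum_z\frac{|c_z|^2}{\jp{z-z'}^{j}}.
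\]
Multiply the first inequality by $\jp z^{2\nu}$ and sum over $\Lambda$. Multiply the second by $\jp{z'}^{2\nu}$ and integrate. Then \eqref{eq:equiv} and the inequality $\jp z\le\sqrt2\jp{z'}\jp{z-z'}$ give \eqref{eq:coef}.

For \eqref{eq:atom}, write
\[
J_m\psi_z(x)=\frac{e^{iaq\cdot p-2iap\cdot x}}{(2\pi)^n}\int_{\R^n} e^{i(x-q)\cdot\xi}\jp{\xi-2ap}^{-m}\hat\psi(\xi)\,d\xi .
\]
Every $\xi$-derivative of $\jp{\xi-2ap}^{-m}$ is $O(\jp p^{-m}\jp\xi^m)$, and an $x$-derivative contributes one component of $i(\xi-2ap)$. Integration by parts with $(1-\Delta_\xi)^n$ finishes the proof.
\end{proof}

\section{Neural PDEs and the Algorithm}

\subsection{The Problem Setting}
Fix $s>\frac n2$, $R>0$ and $\sigma\ge0$, and let
\[
\calK=\{f\in\calH^s:\ f\text{ is real-valued},\ \|f\|_{\calH^s}\le R\}.
\]
A \textit{complex grid} is a random vector $Z=(Z_1,\dots,Z_L)\in(\C^n)^L$ whose law does not depend on $f$. This includes deterministic grids, independent samples and conjugate pairs. The data $y$ are given by \eqref{eq:data}, and the errors satisfy the moment conditions of \cite[\S5]{XCKB}.
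\medskip

\textbf{Assumption B}: $\E[\eta_l\mid Z]=0$, $\ \E[|\eta_l|^2\mid Z]\le\sigma^2$, and $\E[\eta_l\bar\eta_j\mid Z]=0$ for $l\ne j$.
\medskip

\begin{definition}
A method consists of a complex grid and a measurable map $(Z,y)\mapsto\hat u\in C_0$. For a map $G$ from $\calK$ to the real-valued functions in $C_0$, the minimax error is
\[
\calE_L(G)=\inf_{\text{methods}}\ \sup_{f\in\calK}\ \sup_\eta\ \E\|\hat u-Gf\|_\infty ,
\]
where $\eta$ ranges over all errors satisfying Assumption B.
\end{definition}

From now on, the pair $(X,r_L)$ is one of the following:
\begin{itemize}
\item $X=X_m$ with $m\ge0$, and $r_L$ is given by \eqref{eq:rate};
\item $X=\calH^{s_0}$ with $0\le s_0<s$, and $r_L=L^{-(s-s_0)/(2n)}$.
\end{itemize}
In both cases $\calH^s$ embeds compactly in $X$.

\begin{definition}
The map $G$ is $X$-Lipschitz if $\|Gf-Gg\|_\infty\le C_G\|f-g\|_X$ for all $f,g\in\calK$. In that case we put
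\[
\kappa=\sup\big\{t^{-1}\|G(f+th_0)-Gf\|_\infty:\ t>0,\ f\in\calK,\ f+th_0\in\calK\big\}<\infty.
\]
The map $G$ has order $-m$ if it is $X_m$-Lipschitz and $\|Gf-Gg\|_\infty\ge c_G\|f-g\|_{X_m}$ on $\calK$ for some $c_G>0$.
\end{definition}

For example, $J_m$ has order $-m$. The case $m=0$ is the recovery of $f$ itself.

A \textit{neural operator} will be a map of the form
\begin{equation}\label{eq:NO}
\mathcal G_{NO}(g)=\sum_{|\beta|\le D}\Phi_\beta\big((\langle g,h_\gamma\rangle)_{|\gamma|\le D}\big)h_\beta ,
\end{equation}
where $\Phi$ is a finite ReLU network. Equivalently, $\mathcal G_{NO}=\calB_a^{-1}\circ\tilde{\mathcal G}_{NO}\circ\calB_a$, where $\tilde{\mathcal G}_{NO}$ applies $\Phi$ to finitely many coefficients in the basis $\{e_\beta\}$.

\begin{remark}
Assumption B constrains the errors for one $f$ at a time. We therefore take the expectation for fixed $f$, as in the introduction of \cite{XCKB}, although the theorems there display a supremum over $f$ inside it. We take Assumption B as given and make no claim about the number of real observations needed to satisfy it. Grids chosen adaptively from earlier data are not considered.
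\end{remark}

\subsection{The Algorithm}
The coefficient $F(z)$ enters \eqref{eq:frame} with the factor $e^{-a|z|^2/2}$. Noise of bounded variance therefore matters only near the origin. We spend most of the samples on that region, and a small fraction on the rest of the lattice.
\medskip

\textit{Step 0: Parameters.} Fix $\delta\in(0,1)$. For large $L$ put
\[
L'=\lfloor\delta L/4\rfloor,\qquad k=\lfloor(L-2L')^{1/n}\rfloor,\qquad B=(\log L)^2,\qquad \Lambda_0=\{z\in\Lambda:|z|\le\log L\}.
\]

\textit{Step 1: A Torus Grid.} Let $\mathbb T=\{\zeta\in\C^n:\zeta_j^k=B^k\text{ for all }j\}$. Take one sample $y_\zeta$ at each of its $k^n$ points, and set
\[
\hat F(z)=\frac1{k^n}\sum_{\zeta\in\mathbb T}y_\zeta\prod_{j=1}^n\Big(1-\frac{z_j}{\zeta_j}\Big)^{-1},\qquad z\in\Lambda_0 .
\]

\textit{Step 2: A Lattice Grid.} Suppose first that $X=X_m$. Put $T_L=(L/\log L)^{1/n}$ and
\[
w(z)=\jp z^{-s}\ell(z),\qquad \ell(z)=\begin{cases}(\log L)^{1/2}\jp p^{-m},&m\le s,\\ \jp p^{-(s+m)/2},&m>s.\end{cases}
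\]
Among the points of $\Lambda\setminus\Lambda_0$ with $|p|\le T_L$, let $\Lambda_1$ consist of $L'$ points with the largest values of $w$, and let $\Lambda_2$ consist of the others. Take one sample $y_z$ at each $z\in\Lambda_1$.

\textit{Step 3: A Random Grid.} The sum $I=\sum_{z\in\Lambda_2}w(z)^2$ is finite because $2s>n$. Draw $Z_1,\dots,Z_{L'}$ independently from $\Lambda_2$ with probabilities $\varpi(z)=w(z)^2/I$, and take samples $y_1,\dots,y_{L'}$ there.

\textit{Step 4: The Encoder.} Define
\begin{equation}\label{eq:encoder}
\hat f=\operatorname{Re}\Big[\sum_{z\in\Lambda_0}\hat F(z)\Psi_z+\sum_{z\in\Lambda_1}y_z\Psi_z+\frac1{L'}\sum_{l=1}^{L'}\frac{y_l}{\varpi(Z_l)}\Psi_{Z_l}\Big].
\end{equation}

\textit{Step 5: The Neural Operator.} Output $\hat u=\mathcal G_{NO}(\hat f)$, with $\mathcal G_{NO}$ from Lemma \ref{lem:decoder}.
\medskip

If $X=\calH^{s_0}$, we instead let $\Lambda_1$ consist of $L'$ points of $\Lambda\setminus\Lambda_0$ nearest to the origin. We then put $\Lambda_2=\emptyset$ and omit Step 3 and the last sum in \eqref{eq:encoder}. In both cases at most $k^n+2L'\le L$ samples are used. The grid and the encoder do not depend on $R$ or $\sigma$.

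\section{$L^\infty$-Convergence and Its Optimality}

\subsection{Convergence of the Encoder}
We need two lemmas for the random grid. The first shows that random sums of the $\psi_z$ behave in $X_m$ almost like orthogonal sums.

\begin{lemma}\label{lem:type}
Let $z_l=q_l+ip_l$ be finitely many points of $\Lambda$, not necessarily distinct. Let $c_l\in\C$, and let $\omega_l$ be independent uniform random signs. If $T\ge2$ and all $|p_l|\le T$, then
\begin{equation}\label{eq:type1}
\E\Big\|\sum_l\omega_lc_l\psi_{z_l}\Big\|_{X_m}\le C(\log T)^{1/2}\Big(\sum_l|c_l|^2\jp{p_l}^{-2m}\Big)^{1/2}.
\end{equation}
If $m'<m$, then without any restriction on the $p_l$,
\begin{equation}\label{eq:type2}
\E\Big\|\sum_l\omega_lc_l\psi_{z_l}\Big\|_{X_m}\le C\Big(\sum_l|c_l|^2\jp{p_l}^{-2m'}\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
On the unit cube $W^{1,2n}\subset L^\infty$. By H\"older's inequality, the norm of the embedding $W^{1,\nu}\subset L^\infty$ is then bounded uniformly for $\nu\ge2n$. Rescaling to cubes of side $1/T$ gives
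\[
\|g\|_\infty\le CT^{n/\nu}\big(\|g\|_{L^\nu(\R^n)}+T^{-1}\|\nabla g\|_{L^\nu(\R^n)}\big),
\]
with $C$ independent of $\nu$. Khintchine's inequality at each $x$, followed by the triangle inequality in $L^{\nu/2}$, gives
\[
\E\Big\|\sum_l\omega_lg_l\Big\|_{L^\nu}\le C\sqrt\nu\Big(\sum_l\|g_l\|_{L^\nu}^2\Big)^{1/2}.
\]
Apply this to $g_l=c_lJ_m\psi_{z_l}$ and to $g_l=T^{-1}c_l\partial_jJ_m\psi_{z_l}$. By \eqref{eq:atom}, in both cases $\|g_l\|_{L^\nu}\le C|c_l|\jp{p_l}^{-m}$ uniformly in $\nu$. The choice $\nu=2n+\log T$ proves \eqref{eq:type1}.

For \eqref{eq:type2}, group the terms according to $2^{j-1}\le\jp{p_l}<2^j$, $j\ge1$. Apply \eqref{eq:type1} with $T=2^j$ to each group, and use $\sum_j\sqrt j\,2^{-j(m-m')}<\infty$.
\end{proof}

The second lemma is a lattice count, proved in the Appendix.

\begin{lemma}\label{lem:count}
If $X=X_m$, then $I\le C_\delta L'r_L^2$ for all large $L$.
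\end{lemma}

We now show that the leading noise term of the encoder is a multiple of $h_0$.

\begin{theorem}\label{thm:encoder}
There is $L_0$, depending only on $\delta,n,a,s$ and $X$, such that the following holds for $L\ge L_0$. If $f\in\calK$ and Assumption B holds, then $\hat f-f=\eta_*h_0+e$, where $\eta_*$ is a real random variable and
\[
\E|\eta_*|\le(1+\delta)\frac\sigma{\sqrt L},\qquad \E\|e\|_X\le\frac{C\sigma}{\sqrt L\log L}+C_\delta Rr_L .
\]
\end{theorem}

\begin{proof}
Taking real parts does not increase the norm of $X$, so we may work with the bracket in \eqref{eq:encoder}. We compare it with \eqref{eq:frame} on $\Lambda_0$, $\Lambda_1$, $\Lambda_2$ and the remaining set $\Lambda_3$. By \eqref{eq:coef}, $\|\Psi_z\|_X\le C\jp z^se^{-a|z|^2/2}$. Hence
\[
\sum_{z\in\Lambda}\|\Psi_z\|_X\le C,\qquad \Sigma_L:=\sum_{z\in\Lambda\setminus\Lambda_0}\|\Psi_z\|_X\le\frac CL .
\]

\textit{The torus without noise.} Fix $z\in\Lambda_0$ and consider
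\[
\Theta(\omega)=F(B\omega)\prod_{j=1}^n\Big(1-\frac{z_j}{B\omega_j}\Big)^{-1},\qquad \tfrac12\le|\omega_j|\le2 .
\]
For large $L$ we have $|z_j/(B\omega_j)|\le\frac12$ on this set. Since $|F(\zeta)|\le Re^{a|\zeta|^2/2}$, the function $\Theta$ is holomorphic there and bounded by $2^nRe^{2anB^2}$. Its Laurent coefficient of index $\gamma\in\Z^n$ is at most this bound times $2^{-|\gamma_1|-\dots-|\gamma_n|}$. By Cauchy's formula, the coefficient of index $0$ is $F(z)$.

The average of $\Theta$ over the $k$-th roots of unity in each variable is the sum of the coefficients with $\gamma\in k\Z^n$. With exact data we therefore have
\[
|\hat F(z)-F(z)|\le CRe^{2an(\log L)^4}2^{-k}.
\]
Since $k\ge cL^{1/n}$, this is at most $Rr_L$ for large $L$. Its contribution to $\|e\|_X$ is at most $CRr_L$.

\textit{The noise on the torus.} Let $\eta_{\mathbb T}=k^{-n}\sum_\zeta\eta_\zeta$ and $\eta_*=\operatorname{Re}\eta_{\mathbb T}$. Assumption B gives $\E|\eta_{\mathbb T}|\le\sigma k^{-n/2}$. Since $k^n/L\to1-\frac\delta2$, this is at most $(1+\delta)\sigma L^{-1/2}$ for large $L$.

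The product in Step 1 equals $1+O(1/\log L)$. By Assumption B again, the noise in $\hat F(z)$ is therefore $\eta_{\mathbb T}+\eta'_z$ with $\E|\eta_z'|\le C\sigma L^{-1/2}/\log L$. Formula \eqref{eq:frame} gives $h_0=\sum_{z\in\Lambda}\Psi_z$, so
\[
\sum_{z\in\Lambda_0}(\eta_{\mathbb T}+\eta_z')\Psi_z=\eta_{\mathbb T}h_0-\eta_{\mathbb T}\sum_{z\in\Lambda\setminus\Lambda_0}\Psi_z+\sum_{z\in\Lambda_0}\eta'_z\Psi_z .
\]
The last two terms have expected norm at most $C\sigma L^{-1/2}/\log L$.

\textit{The noise on $\Lambda_1$ and $\Lambda_2$.} We have $\E[|\eta_l|\mid Z]\le\sigma$. By the triangle inequality, this noise contributes at most
\[
\sigma\sum_{z\in\Lambda_1}\|\Psi_z\|_X+\sigma\sum_{z\in\Lambda_2}\varpi(z)\frac{\|\Psi_z\|_X}{\varpi(z)}\le\sigma\Sigma_L .
\]
There is no other error on $\Lambda_1$.

\textit{The sampling error on $\Lambda_2$.} This occurs only for $X=X_m$. The vectors $\xi_l=Vf(Z_l)\psi_{Z_l}/\varpi(Z_l)$ are independent. They are integrable in $X_m$, because $\|\psi_z\|_{X_m}\le C\ell(z)$ and $\sum_{\Lambda_2}|Vf|\ell\le CR\sqrt I$ by \eqref{eq:coef}. Their mean is $\sum_{z\in\Lambda_2}Vf(z)\psi_z$.

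We use the symmetrization inequality $\E\|\sum(\xi_l-\E\xi_l)\|\le2\E\|\sum\omega_l\xi_l\|$ and apply Lemma \ref{lem:type} conditionally on $Z$. For $m\le s$ we use \eqref{eq:type1} with $T=T_L$, and for $m>s$ we use \eqref{eq:type2} with $m'=\frac{s+m}2$. With Jensen's inequality this gives
\begin{align*}
\E\Big\|\frac1{L'}\sum_l(\xi_l-\E\xi_l)\Big\|_{X_m}
&\le C\Big(\frac1{L'}\sum_{z\in\Lambda_2}\frac{|Vf(z)|^2\ell(z)^2}{\varpi(z)}\Big)^{1/2}\\
&=C\Big(\frac I{L'}\sum_{z\in\Lambda_2}\jp z^{2s}|Vf(z)|^2\Big)^{1/2}\le C_\delta Rr_L .
\end{align*}
The last step uses \eqref{eq:coef} and Lemma \ref{lem:count}.

\textit{The omitted terms.} If $X=X_m$, then $|p|>T_L$ on $\Lambda_3$. By the Cauchy-Schwarz inequality and Lemma \ref{lem:atoms}, for every $x$,
\[
\sum_{z\in\Lambda_3}|Vf(z)||J_m\psi_z(x)|\le CR\Big(\sum_{z\in\Lambda,\ |p|>T_L}\jp p^{-2s-2m}\jp{x-q}^{-4n}\Big)^{1/2}\le CRT_L^{\frac n2-s-m}.
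\]
The last power equals $(\log L/L)^{(s+m)/n-1/2}$. It is at most $r_L$ when $s+m\le n$. When $s+m>n$ it is $o(r_L)$, since then $\frac{s+m}n-\frac12>\frac{s+m}{2n}$, while the exponent of $L^{-1}$ in $r_L$ is $\min\{\frac{s+m}{2n},\frac sn\}$.

If $X=\calH^{s_0}$, then $|z|\ge c(L')^{1/(2n)}$ on $\Lambda_3$. The two inequalities in \eqref{eq:coef} bound the norm of the omitted sum by $CR(L')^{-(s-s_0)/(2n)}\le C_\delta Rr_L$.

Adding the five contributions proves the theorem.
\end{proof}

\subsection{Convergence of the Neural Operator}
To keep the exact constant, the network must respond to an error in the direction $h_0$ with the factor $\kappa$. Let $G$ be $X$-Lipschitz. For real $g\in\calH^s$ define the seminorm
\[
\|g\|_*=\kappa|\langle g,h_0\rangle|+C_G\|g-\langle g,h_0\rangle h_0\|_X .
\]
We have $|\langle g,h_0\rangle|\le C\|g\|_X$; for $X=X_m$ this holds because $J_m^{-1}h_0\in L^1$. Since also $\kappa\le C_G\|h_0\|_X$, we get
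\begin{equation}\label{eq:star}
\|h_0\|_*=\kappa,\qquad \|g\|_*\le CC_G\|g\|_X .
\end{equation}

\begin{lemma}\label{lem:decoder}
For every $\epsilon>0$ there is a neural operator such that
\[
\|\mathcal G_{NO}(g)-Gf\|_\infty\le\|g-f\|_*+5\epsilon
\]
for all $f\in\calK$ and all real $g\in\calH^s$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:lipstar}
\|Gf-Gf'\|_\infty\le\|f-f'\|_*,\qquad f,f'\in\calK .
\end{equation}
By symmetry, assume that $|\langle f',h_0\rangle|\le|\langle f,h_0\rangle|$. Then $f''=f+\langle f'-f,h_0\rangle h_0$ belongs to $\calK$. Apply the definition of $\kappa$ to the pair $f,f''$ and the Lipschitz condition to the pair $f'',f'$. The sum of the two bounds is \eqref{eq:lipstar}.

By compactness, $\calK$ has a finite $\epsilon$-net $f^{(1)},\dots,f^{(K)}\in\calK$ for $\|\cdot\|_*$. Put $u^{(j)}=Gf^{(j)}$. Let $\mathcal P$ be the real linear span of the $h_\beta$, which is dense in the real Schwartz space. The norm $\|g\|_X$ is the supremum of a family of functionals $\langle g,\varphi\rangle$ with $\varphi\in\mathcal P$. This is clear for $\calH^{s_0}$, and for $X_m$ it follows from the density of $J_m^{-1}\mathcal P$ in $L^1$. The same is then true of $\|g\|_*$. Hence there is a finite symmetric set $\mathcal F\subset\mathcal P$ such that the seminorm $\|g\|_{\mathcal F}=\max_{\varphi\in\mathcal F}\langle g,\varphi\rangle$ satisfies
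\[
\|g\|_{\mathcal F}\le\|g\|_*\ \text{ for all }g,\qquad \|f^{(j)}-f^{(j')}\|_{\mathcal F}\ge\|f^{(j)}-f^{(j')}\|_*-\epsilon\ \text{ for all }j,j'.
\]
Define
\[
\Phi_x(g)=\min_{j'}\big(u^{(j')}(x)+\|g-f^{(j')}\|_{\mathcal F}\big),\qquad x\in\R^n.
\]
Fix $j$. The choice $j'=j$ gives $\Phi_x(g)\le u^{(j)}(x)+\|g-f^{(j)}\|_{\mathcal F}$. By \eqref{eq:lipstar}, $u^{(j')}(x)\ge u^{(j)}(x)-\|f^{(j)}-f^{(j')}\|_{\mathcal F}-\epsilon$ for every $j'$. The triangle inequality then gives $\Phi_x(g)\ge u^{(j)}(x)-\|g-f^{(j)}\|_{\mathcal F}-\epsilon$. Thus
\begin{equation}\label{eq:mcshane}
|\Phi_x(g)-u^{(j)}(x)|\le\|g-f^{(j)}\|_*+\epsilon .
\end{equation}
Let $\tilde\Phi_x$ be $\Phi_x$ clipped to $[-Q,Q]$, where $Q=\max_j\|u^{(j)}\|_\infty$. It also satisfies \eqref{eq:mcshane}.

Since the $u^{(j)}$ belong to $C_0$, there are finitely many points $x_i$ and nonnegative $\chi_i\in C_0$ with
\[
\sum_i\chi_i\le1,\qquad \Big\|u^{(j)}-\sum_iu^{(j)}(x_i)\chi_i\Big\|_\infty\le\epsilon\quad\text{for all }j.
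\]
Choose $\tilde\chi_i\in\mathcal P$ with $Q\sum_i\|\chi_i-\tilde\chi_i\|_\infty\le\epsilon$, and put $\mathcal G_{NO}(g)=\sum_i\tilde\Phi_{x_i}(g)\tilde\chi_i$. This map is built from finitely many Hermite coefficients by affine maps, maxima and minima. These operations are represented exactly by ReLU networks, so the map has the form \eqref{eq:NO}. By \eqref{eq:mcshane},
\[
\|\mathcal G_{NO}(g)-u^{(j)}\|_\infty\le\|g-f^{(j)}\|_*+3\epsilon .
\]
Finally, choose $j$ with $\|f-f^{(j)}\|_*\le\epsilon$ and use \eqref{eq:lipstar}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G$ be $X$-Lipschitz, let $\delta\in(0,1)$, and let $L\ge L_0$. For every $\epsilon>0$ there is a neural operator such that, for all $f\in\calK$ and all errors satisfying Assumption B,
\[
\E\Big[\sup_{x\in\R^n}\big|\mathcal G_{NO}(\hat f)(x)-Gf(x)\big|\Big]\le\Big((1+\delta)\kappa+\frac{CC_G}{\log L}\Big)\frac\sigma{\sqrt L}+C_\delta C_GRr_L+\epsilon .
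\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:decoder} with $\epsilon/5$ and $g=\hat f$. By \eqref{eq:star}, $\|\hat f-f\|_*\le\kappa|\eta_*|+CC_G\|e\|_X$. Now use Theorem \ref{thm:encoder}.
\end{proof}

\begin{remark}
In \cite[Theorem 5.5]{XCKB}, Assumption B is imposed on a Hermite truncation $P_Mf$ instead of $f$. Theorem \ref{thm:upper} covers this variant. Indeed, $P_Mf\in\calK$, our constants do not depend on $M$, and $\sup_{f\in\calK}\|Gf-GP_Mf\|_\infty$ tends to zero as the degree of the truncation grows. The lower bounds below concern the data \eqref{eq:data}.
\end{remark}

\subsection{Lower Bounds and the Minimax Error}
We begin with the constant $\kappa$. Adding a multiple of $h_0$ to $f$ shifts all the data by the same amount, wherever the grid lies.

\begin{theorem}\label{thm:noise}
If $G$ is $X$-Lipschitz, then $\liminf_{L\to\infty}\sqrt L\,\calE_L(G)\ge\kappa\sigma$.
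\end{theorem}

\begin{proof}
We may assume that $\sigma>0$. Put $d=\sigma/\sqrt L$. Let $\omega$ be a uniform random sign and let $g_1,\dots,g_L$ be standard real Gaussian variables, all independent of each other and of $Z$. The errors
\[
\eta_l=d\omega+\sigma\Big(g_l-\frac1L\sum_{j=1}^Lg_j\Big)
\]
are centered, and their covariance matrix is $\sigma^2$ times the identity. So they satisfy Assumption B.

Fix $t>0$ and $f\in\calK$ with $f+th_0\in\calK$. Put $K=\lfloor t/(2d)\rfloor$ and $f_j=f+2jdh_0\in\calK$ for $0\le j\le K$. Consider a method with worst-case error $\calE$, and let $\calE_j^\pm$ be its expected error at $f_j$ given $\omega=\pm1$. Then $\calE_j^++\calE_j^-\le2\calE$.

Since $\calB_ah_0=1$, the data for $f_j$ with $\omega=1$ equal the data for $f_{j+1}$ with $\omega=-1$. Hence $\calE_j^++\calE_{j+1}^-\ge\|Gf_{j+1}-Gf_j\|_\infty$. Summing over $j$ gives $2(K+1)\calE\ge\|Gf_K-Gf\|_\infty$. Therefore
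\[
\frac{\calE_L(G)}d\ge\frac{\|Gf_K-Gf\|_\infty}{2d(K+1)}\longrightarrow\frac{\|G(f+th_0)-Gf\|_\infty}t\qquad(L\to\infty).
\]
Take the supremum over $f$ and $t$.
\end{proof}

We turn to the term $r_L$. Exact values of an entire function at clustered points can reveal its behavior far from the cluster. We therefore cannot measure the information about a region by counting the grid points near it. We use the following density instead.

Let $E_Z$ be the real span of the real and imaginary parts of the functions $\xi\mapsto e^{Z_l\cdot\xi}$ on $\R^n$. This space is invariant under translations. Put
\[
\rho_Z(\xi)=\sup_{0\ne P\in E_Z}\frac{P(\xi)^2e^{-2|\xi|^2/a}}{\int_{\R^n} P(\xi')^2e^{-2|\xi'|^2/a}\,d\xi'} .
\]
The supremum may be restricted to rational coefficients, so $\rho_Z(\xi)$ is jointly measurable in $Z$ and $\xi$. It equals $e^{-2|\xi|^2/a}\sum_iP_i(\xi)^2$ for any orthonormal basis $\{P_i\}$ of $E_Z$ in $L^2(e^{-2|\xi|^2/a}d\xi)$. Hence
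\begin{equation}\label{eq:mass}
\int_{\R^n}\rho_Z(\xi)\,d\xi=\dim E_Z\le2L .
\end{equation}

\begin{lemma}\label{lem:christoffel}
Let $0<t\le\frac1{4a}$, and put
\[
\alpha=\frac{2a}{1+4at}\in[a,2a],\qquad b=\frac{2\alpha^2}a-\alpha\in[a,6a].
\]
Let $\mathcal V_t$ be the real span of the real and imaginary parts of the functions $e^{t\Delta}A_a(Z_l,\cdot)$. Let $Y\in\R^n$, and let $\{v_i\}$ be an orthonormal basis of $\mathcal V_t$ in $L^2(e^{-b|x-Y|^2}dx)$. Then for all $U\in\R^n$,
\[
\sum_iv_i(Y+U)^2=\alpha^ne^{b|U|^2}\rho_Z\Big(\frac a2Y+\alpha U\Big).
\]
\end{lemma}

\begin{proof}
As a function of $x$, $A_a(z,x)$ is a nonzero multiple of $e^{-a(x-z)\cdot(x-z)}$. The operator $e^{t\Delta}$ maps this to a nonzero multiple of $e^{-\frac\alpha2(x-z)\cdot(x-z)}$. Hence $\mathcal V_t$ consists of the functions $v(x)=e^{-\alpha|x|^2/2}P(\alpha x)$ with $P\in E_Z$.

Put $\xi=\alpha(x-\frac b{\alpha+b}Y)$. Completing the square and using $\alpha+b=2\alpha^2/a$, we find
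\[
v(x)^2e^{-b|x-Y|^2}=e^{-\frac{\alpha b}{\alpha+b}|Y|^2}\tilde P(\xi)^2e^{-2|\xi|^2/a},\qquad \tilde P(\xi)=P\Big(\xi+\frac{\alpha b}{\alpha+b}Y\Big).
\]
By translation invariance, $\tilde P$ ranges over $E_Z$ when $P$ does. Since $d\xi=\alpha^ndx$, it follows that
\[
e^{-b|x-Y|^2}\sum_iv_i(x)^2=\sup_{0\ne v\in\mathcal V_t}\frac{v(x)^2e^{-b|x-Y|^2}}{\int v(x')^2e^{-b|x'-Y|^2}dx'}=\alpha^n\rho_Z(\xi).
\]
For $x=Y+U$ we have $\xi=\frac{\alpha^2}{\alpha+b}Y+\alpha U=\frac a2Y+\alpha U$.
\end{proof}

For a complex grid $Z$ and $S>0$, define the effective number of samples at scale $S$ by
\[
L_S=\E\int_{\frac a2[S,3S]^n}\rho_Z(\xi)\,d\xi\le2L .
\]

\begin{proposition}\label{prop:fano}
There are constants $T_0\ge4$ and $K_0,c_0,c>0$, depending only on $n,a,s,m$, with the following property. Let $G$ have order $-m$, let $Z$ be a complex grid, and suppose that
\begin{equation}\label{eq:conditions}
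T_0\le T\le S,\qquad K_0T^{-\frac n2}(\log T)^{\frac12}\le\vartheta\le1,\qquad \vartheta^2L_S\le c_0S^n\log T .
\end{equation}
Then every method using $Z$ satisfies, already for $\eta=0$,
\[
\sup_{f\in\calK}\E\|\hat u-Gf\|_\infty\ge c\,c_GR\,\vartheta S^{-s}T^{\frac n2-m}.
\]
\end{proposition}

\begin{proof}
Put $t=T^{-2}$, which is at most $\frac1{4a}$ if $T_0$ is large. Let $\alpha,b$ be as in Lemma \ref{lem:christoffel}, and let $H_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/(4t)}$ be the heat kernel. We use the two estimates
\begin{equation}\label{eq:heat}
\|H_t(\cdot-x')\|_{\calH^s}\le CT^{\frac n2}(T+|x'|)^s,\qquad \|e^{t\Delta}g\|_\infty\le CT^m\|g\|_{X_m}.
\end{equation}
When the Sobolev exponent is an even integer $2j$, the first follows by expanding $(1-\Delta+4a^2|x|^2)^j$ into terms $x^\beta\partial^\gamma$ with $|\beta|+|\gamma|\le2j$. H\"older's inequality for the Hermite coefficients gives the other exponents. The second estimate is clear for $m=0$. For $m>0$, take an integer $j>\frac m2$ and write $J_m^{-1}=J_{2j-m}(1-\Delta)^j$. Then \eqref{eq:bessel} gives
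\[
\|J_m^{-1}H_t\|_{L^1}\le C\int_0^\infty r^{j-\frac m2-1}e^{-r}\big(1+(t+r)^{-j}\big)\,dr\le Ct^{-m/2},
\]
and $e^{t\Delta}g=(J_m^{-1}H_t)*J_mg$.

\textit{A random input.} Let $U$ be uniformly distributed on $\mathcal U=T^{-1/2}\Z^n\cap[0,1]^n$. This set has between $T^{n/2}$ and $(4T)^{n/2}$ elements. If $Y\in[S,2S]^n$, then $\frac a2Y+\alpha U\in\frac a2[S,3S]^n$, because $S\ge4$. Averaging over $Y$, we can therefore fix a nonrandom $Y\in[S,2S]^n$ such that
\begin{equation}\label{eq:goodY}
\E\,\rho_Z\Big(\frac a2Y+\alpha U\Big)\le CS^{-n}L_S ,
\end{equation}
where $U$ and $Z$ are independent. Let $W$ be real white noise on $\R^n$, independent of both. Define
\[
f=\gamma_0\big(\vartheta H_t(\cdot-Y-U)+\Xi\big),\qquad \Xi=\int_{\R^n}H_t(\cdot-x')e^{-b|x'-Y|^2/2}\,W(dx'),
\]
where $\gamma_0=c_1RT^{-n/2}S^{-s}$. By \eqref{eq:heat}, $\Xi$ is a centered Gaussian element of $\calH^s$, and
\[
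\E\|\Xi\|_{\calH^s}^2=\int\|H_t(\cdot-x')\|_{\calH^s}^2e^{-b|x'-Y|^2}dx'\le CT^nS^{2s}.
\]
The squared norm of $\vartheta H_t(\cdot-Y-U)$ obeys the same bound. By Markov's inequality, we can fix $c_1>0$ such that $\mathbb P(f\notin\calK)\le\frac18$.

\textit{The data do not determine $U$.} For a function $v$ put
\[
\mathcal O(v)=\vartheta v(Y+U)+\int v(x')e^{-b|x'-Y|^2/2}\,W(dx').
\]
Then $\calB_af(Z_l)=\gamma_0\mathcal O(e^{t\Delta}A_a(Z_l,\cdot))$. Given $Z$, the data are thus a function of the vector $(\mathcal O(v_i))_i$, with $v_i$ as in Lemma \ref{lem:christoffel}. Given $Z$ and $U$, this vector is Gaussian with mean $(\vartheta v_i(Y+U))_i$ and identity covariance.

Mutual information is at most the average Kullback-Leibler divergence from any fixed law. We apply this conditionally on $Z$, with the standard Gaussian as the fixed law. Since $U$ is independent of $Z$, the mutual information $\mathcal I$ between $U$ and $(Z,y)$ satisfies
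\[
\mathcal I\le\frac{\vartheta^2}2\,\E\sum_iv_i(Y+U)^2\le C\vartheta^2S^{-n}L_S\le\frac n{16}\log T .
\]
Here we used Lemma \ref{lem:christoffel}, \eqref{eq:goodY} and \eqref{eq:conditions}, with $c_0$ small. By Fano's inequality \cite[\S2.10]{CT}, every function $\hat U$ of $(Z,y)$ satisfies, for $T_0$ large,
\begin{equation}\label{eq:fano}
\mathbb P(\hat U\ne U)\ge1-\frac{\mathcal I+\log2}{\log\#\mathcal U}\ge\frac34 .
\end{equation}

\textit{An accurate solution does determine $U$.} Put $A=\gamma_0\vartheta H_{2t}(0)=(8\pi)^{-n/2}\gamma_0\vartheta T^n$. For $U'\in\mathcal U$, let $\mathcal A_{U'}$ be the set of $g\in\calK$ such that
\[
\big|e^{t\Delta}g(Y+U'')-A\mathbf 1_{\{U''=U'\}}\big|\le\frac A4\qquad\text{for all }U''\in\mathcal U .
\]
We have $e^{t\Delta}f=\gamma_0\vartheta H_{2t}(\cdot-Y-U)+\gamma_0e^{t\Delta}\Xi$. If $U''\ne U$ and $T_0$ is large, then
\[
H_{2t}(U''-U)\le e^{-T/8}H_{2t}(0)\le\tfrac18H_{2t}(0).
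\]
Each value of $e^{t\Delta}\Xi$ is a centered Gaussian variable of variance at most $\|H_{2t}\|_{L^2}^2\le T^n$. By \eqref{eq:conditions}, with $K_0$ large,
\[
\mathbb P\Big(\max_{U''\in\mathcal U}\gamma_0|e^{t\Delta}\Xi(Y+U'')|>\frac A8\Big)\le2(4T)^{n/2}e^{-c\vartheta^2T^n}\le\frac18 .
\]
Hence $\mathbb P(f\in\mathcal A_U)\ge\frac34$.

If $g$ and $g'$ belong to two different sets $\mathcal A_{U'}$, then $\|e^{t\Delta}(g-g')\|_\infty\ge A/2$. By \eqref{eq:heat}, $\|Gg-Gg'\|_\infty\ge d:=c\,c_GT^{-m}A$. Let $\hat U$ minimize the distance from $\hat u$ to $G(\mathcal A_{U'})$ over $U'\in\mathcal U$. If $f\in\mathcal A_U$ and $\|\hat u-Gf\|_\infty<d/2$, then $\hat U=U$.

By \eqref{eq:fano}, with probability at least $\frac12$ we therefore have both $f\in\calK$ and $\|\hat u-Gf\|_\infty\ge d/2$. Since $f$ is independent of $Z$, the worst-case expected error over $\calK$ is at least $d/4$. This is the asserted bound.
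\end{proof}

\begin{theorem}\label{thm:lower}
If $G$ has order $-m$, then $\calE_L(G)\ge c\,c_GRr_L$ for all large $L$ and all $\sigma\ge0$, with $r_L$ given by \eqref{eq:rate}.
\end{theorem}

\begin{proof}
The errors $\eta=0$ satisfy Assumption B for every $\sigma$. Fix a complex grid. The cubes $\frac a2[S,3S]^n$ are disjoint as $S$ runs over the powers of $4$. At least $c\log L$ of these powers satisfy $L^{2/3}\le S^n\le L^{3/4}$. By \eqref{eq:mass}, there is one of them, $S_*$, with
\[
L^{2/3}\le S_*^n\le L^{3/4},\qquad L_{S_*}\le C_*L/\log L .
\]
We apply Proposition \ref{prop:fano} in each of the five cases of \eqref{eq:rate}. The constants and the required size of $L$ do not depend on the grid.

If $s+m<n$, take $S=T=(L/\log L)^{1/n}$ and let $\vartheta$ be a small constant. Then \eqref{eq:conditions} holds because $L_S\le2L$, and $S^{-s}T^{n/2-m}=r_L$.

If $s+m=n$, take $S=T=S_*$ and $\vartheta=c_2S^{n/2}L^{-1/2}\log L$ with $c_2$ small. Then
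\[
\vartheta\le c_2L^{-1/8}\log L,\qquad \vartheta T^{n/2}\ge c_2L^{1/6},\qquad \vartheta^2L_S\le c_2^2C_*S^n\log L .
\]
So \eqref{eq:conditions} holds, and $\vartheta S^{-s}T^{n/2-m}=c_2L^{-1/2}\log L$.

In the remaining cases take $\vartheta=K_0T^{-n/2}(\log T)^{1/2}$. After enlarging $T_0$, this is at most $1$ for all $T\ge T_0$. With $K_1=K_0^2/c_0$, the last condition in \eqref{eq:conditions} becomes $(ST)^n\ge K_1L_S$. The resulting lower bound is
\[
c\,c_GR\,S^{-s}T^{-m}(\log T)^{1/2}.
\]
If $m<s$, take $S=T=(2K_1L)^{1/(2n)}$. If $m>s$, take $T=T_0$ and $S=(2K_1L)^{1/n}$. If $m=s$, take $S=S_*$ and define $T$ by $(ST)^n=K_1C_*L/\log L$; then $T_0\le T\le S$ and $\log T\ge c\log L$ for large $L$. In each case the bound is at least $c\,c_GRr_L$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix $s>\frac n2$, $m\ge0$, $R>0$ and $\sigma\ge0$, and let $r_L$ be given by \eqref{eq:rate}.
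\begin{enumerate}
\item[(i)] If $G$ has order $-m$, then, as $L\to\infty$,
\[
\calE_L(G)\asymp\frac\sigma{\sqrt L}+Rr_L .
\]
In particular, $\calE_L(G)=O(L^{-1/2})$ if and only if $s+m>n$.
\item[(ii)] If $G$ is $X_m$-Lipschitz and $s+m>n$, then
\[
\lim_{L\to\infty}\sqrt L\,\calE_L(G)=\kappa\sigma .
\]
\end{enumerate}
Both statements remain true if the infimum defining $\calE_L(G)$ is restricted to the neural operator methods of \S4.2.
\end{theorem}

\begin{proof}
The upper bound in (i) is Theorem \ref{thm:upper} with $\delta=\frac12$ and $\epsilon\to0$. The lower bound follows from Theorems \ref{thm:noise} and \ref{thm:lower}, since $\kappa\ge c_G\|h_0\|_{X_m}>0$. By \eqref{eq:rate}, $\sqrt L\,r_L$ tends to $0$ if $s+m>n$ and to $\infty$ otherwise. Under the hypotheses of (ii), Theorem \ref{thm:upper} thus gives $\limsup\sqrt L\,\calE_L(G)\le(1+\delta)\kappa\sigma$ for every $\delta\in(0,1)$. Theorem \ref{thm:noise} completes the proof.
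\end{proof}

The next consequence can be compared directly with \eqref{eq:old}.

\begin{corollary}\label{cor:linear}
Let $G$ be a real linear operator that is bounded on $L^2$ and on $\calH^s$. For every $s_0\in(\frac n2,s)$, the methods of \S4.2 attain the error
\[
O\big(\sigma L^{-1/2}+RL^{-(s-s_0)/(2n)}\big).
\]
If $s>\frac{3n}2$, then $\sqrt L\,\calE_L(G)\to\sigma\|Gh_0\|_\infty$.
\end{corollary}

\begin{proof}
By interpolation of weighted $\ell^2$-spaces, $G$ is bounded on $\calH^{s_0}\subset C_0$. So it is $\calH^{s_0}$-Lipschitz, with $\kappa=\|Gh_0\|_\infty$, and Theorem \ref{thm:upper} applies. If $s>\frac{3n}2$, choose $s_0<s-n$. Then $r_L=o(L^{-1/2})$, and we conclude as in Theorem \ref{thm:main}(ii).
\end{proof}

\section{Examples: Two Elliptic Equations}
We consider
\begin{equation}\label{eq:pde}
-\Delta u+u+\lambda u^3=f\quad\text{in }\R^n,\qquad u\in C_0,\qquad \lambda\in\{0,1\},
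\end{equation}
in the sense of distributions. The linear equation is the model problem of \cite[\S4.1]{XCKB}. The cubic one is tested numerically there for $n=5$.

\begin{proposition}\label{prop:pde}
For each $f\in\calK$, equation \eqref{eq:pde} has a unique real solution $Gf$. The map $G$ has order $-2$, with $C_G=2$, and
\begin{equation}\label{eq:kappa}
\kappa=\|J_2h_0\|_\infty=\Big(\frac{2a}\pi\Big)^{\frac n4}\int_0^\infty\frac{e^{-t}\,dt}{(1+4at)^{n/2}} .
\end{equation}
\end{proposition}

\begin{proof}
The second equality in \eqref{eq:kappa} follows from \eqref{eq:bessel}, since each $e^{t\Delta}h_0$ is positive and largest at the origin. This settles the case $\lambda=0$, where $G=J_2$.

Let $\lambda=1$. Choose $Q\ge\sup_{f\in\calK}\|f\|_\infty$ and put $\nu=3Q^2$. The operator $\mathcal R=(1+\nu-\Delta)^{-1}$ is positive and has norm $(1+\nu)^{-1}$ on $L^\infty$. On $[-Q,Q]$ the function $\nu u-u^3$ has derivative in $[0,\nu]$. Hence $u\mapsto\mathcal R(f+\nu u-u^3)$ is a contraction of the closed ball of radius $Q$ in the real space $C_0$ into itself. Its fixed point solves \eqref{eq:pde}. Since $Q$ may be taken arbitrarily large, the solution is unique.

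Let $u_j=Gf_j$ for $j=1,2$, and put
\[
w=u_1-u_2,\qquad v=J_2(f_1-f_2),\qquad P=u_1^2+u_1u_2+u_2^2\in[0,\nu].
\]
Then $(1-\Delta+P)w=f_1-f_2$. On bounded continuous functions, the operator
\[
\mathcal T=(1-\Delta+P)^{-1}=\sum_{j\ge0}\big(\mathcal R(\nu-P)\big)^j\mathcal R
\]
is positive and satisfies $\mathcal T(1+P)=1$. We have
\[
w=v-\mathcal T(Pv),\qquad v=w+J_2(Pw).
\]
It follows that $(1+\nu)^{-1}\|v\|_\infty\le\|w\|_\infty\le2\|v\|_\infty$. So $G$ has order $-2$.

If $f_1-f_2=th_0$ with $t>0$, positivity gives $0\le w\le v=tJ_2h_0$. Hence $\kappa\le\|J_2h_0\|_\infty$. If moreover $f_2=0$, then $v-w=J_2(w^3)=O(t^3)$. Letting $t\to0$ gives equality.
\end{proof}

Theorem \ref{thm:main} with $m=2$ now gives the following.

\begin{corollary}
Let $G$ be the solution operator of \eqref{eq:pde}, let $s>\frac n2$ and let $\sigma>0$. With $\kappa$ as in \eqref{eq:kappa}, as $L\to\infty$,
\begin{align*}
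\calE_L(G)&=(\kappa+o(1))\,\sigma L^{-\frac12} &&\text{if } s>n-2,\\
\calE_L(G)&\asymp L^{-\frac12}\log L &&\text{if } s=n-2,\\
\calE_L(G)&\asymp(\log L/L)^{\frac{s+2}n-\frac12} &&\text{if } s<n-2 .
\end{align*}
\end{corollary}

\begin{remark}
The constant \eqref{eq:kappa} does not depend on $s$, $R$ or $\lambda$. It is at most $1$ for all $n$ when $a\le\frac\pi2$. In this sense the leading term is dimension-free. The remainder does depend on $n$, and the smoothness needed for the rate $L^{-1/2}$ grows with $n$.
\end{remark}

\section{Appendix: Proof of Lemma \ref{lem:count}}
Put $m'=m$ if $m\le s$ and $m'=\frac{s+m}2$ if $m>s$. Put $\tau=s+m'$. For $0<\epsilon\le\frac12$ define
\[
\mathcal N(\epsilon)=\sum_{z\in\Lambda,\ |p|\le T_L}\min\big\{1,\epsilon^{-2}\jp z^{-2s}\jp p^{-2m'}\big\}.
\]
Fix $p$. Since $2s>n$, the sum over $q$ is at most $C\epsilon^{-2}\jp p^{n-2\tau}$. If $\jp p\le\epsilon^{-1/\tau}$, then $Q=(\epsilon\jp p^{m'})^{-1/s}\ge1$, and the sum over $q$ is also at most
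\[
\sum_q\min\{1,Q^{2s}\jp q^{-2s}\}\le CQ^n=C\epsilon^{-n/s}\jp p^{-nm'/s}.
\]
If $\tau\le n$, we use the first bound for all $|p|\le T_L$. If $\tau>n$, we use the second bound for $\jp p\le\epsilon^{-1/\tau}$ and the first for the other $p$, whose total contribution is at most $C\epsilon^{-2n/\tau}$. In the five cases of \eqref{eq:rate}, in the same order, we obtain
\[
\mathcal N(\epsilon)\le C\cdot\begin{cases}
\epsilon^{-2}T_L^{2n-2\tau},&s+m<n,\\
\epsilon^{-2}\log T_L,&s+m=n,\\
\epsilon^{-2n/\tau},&s+m>n,\ m<s,\\
\epsilon^{-n/s}\log(1/\epsilon),&m=s,\\
\epsilon^{-n/s},&m>s.
\end{cases}
\]
Let $K\ge1$. Take $\epsilon=Kr_L(\log L)^{-1/2}$ if $m\le s$, and $\epsilon=Kr_L$ if $m>s$. Substitution shows that $\mathcal N(\epsilon)\le CK^{-c}L$ in every case, once $L$ is large enough that $\epsilon\le\frac12$. We can therefore fix $K=C_\delta$ such that, for all large $L$,
\[
\sum_{z\in\Lambda,\ |p|\le T_L}\min\Big\{1,\frac{w(z)^2}{K^2r_L^2}\Big\}=\mathcal N(\epsilon)\le L'.
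\]
In particular, at most $L'$ of these points satisfy $w(z)>Kr_L$. By the choice of $\Lambda_1$, none of them lies in $\Lambda_2$. Hence $I=\sum_{z\in\Lambda_2}w(z)^2\le K^2r_L^2L'$. \qed

\begin{thebibliography}{99}

\bibitem{BE} P. Borwein and T. Erd\'elyi, Nikolskii-type inequalities for shift invariant function spaces, \textit{Proc. Amer. Math. Soc.} 134 (2006).

\bibitem{BFN} S. Brugiapaglia, N. R. Franco and N. H. Nelsen, A short tour of operator learning theory: convergence rates, statistical limits, and open questions, arXiv:2603.00819 (2026).

\bibitem{CM} A. Cohen and G. Migliorati, Optimal weighted least-squares methods, \textit{SMAI J. Comput. Math.} 3 (2017), 181--203.

\bibitem{CT} T. M. Cover and J. A. Thomas, \textit{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{EMM} T. Erd\'elyi, C. Musco and C. Musco, Fourier sparse leverage scores and approximate kernel learning, arXiv:2006.07340 (2020).

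\bibitem{Folland} G. B. Folland, \textit{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

\bibitem{Grochenig} K. Gr\"ochenig, \textit{Foundations of Time-Frequency Analysis}, Birkh\"auser, 2001.

\bibitem{Heinrich} S. Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, \textit{J. Complexity} 8 (1992), 277--300.

\bibitem{HeinrichPDE} S. Heinrich, The randomized information complexity of elliptic PDE, \textit{J. Complexity} 22 (2006), 220--249.

\bibitem{HWZ} L. D. Hoang, S. Wang and J. Zech, Minimax operator learning for holomorphic maps between Hilbert spaces, arXiv:2610.07295 (2026).

\bibitem{Janssen} A. J. E. M. Janssen, Duality and biorthogonality for Weyl-Heisenberg frames, \textit{J. Fourier Anal. Appl.} 1 (1995), 403--436.

\bibitem{Kunsch} R. J. Kunsch, Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods, arXiv:1712.03843 (2017).

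\bibitem{KNW} R. J. Kunsch, E. Novak and M. Wnuk, Randomized approximation of summable sequences -- adaptive and non-adaptive, \textit{J. Approx. Theory} 304 (2024), 106056.

\bibitem{KW} R. J. Kunsch and M. Wnuk, Sharp bounds for non-adaptive randomized approximation of high-dimensional vectors, arXiv:2608.00148 (2026).

\bibitem{Lyu} Yu. I. Lyubarskii, Frames in the Bargmann space of entire functions, in \textit{Entire and Subharmonic Functions}, Adv. Soviet Math. 11, Amer. Math. Soc., 1992, 167--180.

\bibitem{Mathe} P. Math\'e, Random approximation of Sobolev embeddings, \textit{J. Complexity} 7 (1991), 261--281.

\bibitem{McShane} E. J. McShane, Extension of range of functions, \textit{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{PW} E. Price and D. P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, \textit{Proc. 52nd IEEE Symposium on Foundations of Computer Science}, 2011, 295--304.

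\bibitem{SW} K. Seip and R. Wallst\'en, Density theorems for sampling and interpolation in the Bargmann-Fock space II, \textit{J. Reine Angew. Math.} 429 (1992), 107--113.

\bibitem{SV} S. G. Solodky and Y. A. Volynets, Optimal recovery from inexact Fourier-Hermite coefficients: minimax error and information complexity, arXiv:2611.39894 (2026).

\bibitem{TW} L. N. Trefethen and J. A. C. Weideman, The exponentially convergent trapezoidal rule, \textit{SIAM Rev.} 56 (2014), 385--458.

\bibitem{WGY} Y. Wang, Z. Gao and Y. Yang, Asymptotically optimal approximation and minimax recovery from noisy King kernel measurements, arXiv:2606.12455 (2026).

\bibitem{XCKB} J. Xu, J. Castrill\'on-Cand\'as, M. Kon and Q. Bai, The Segal-Bargmann transform in neural partial differential equations, arXiv:2610.24497 (2026).

\end{thebibliography}
\end{document}
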